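# The Price of a Fixed Token Tree in Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequoia speeds up language model inference with a token tree whose shape is chosen offline and whose siblings hold distinct tokens. This paper determines how much those two choices can cost. We count target-model passes, in the worst case over model pairs, against decoders that verify top-down and choose a new $n$-node tree in every round.

With distinct siblings, the best fixed shape of $N\ge n$ nodes needs $\Theta(1+\log^2 n/\log N)$ times as many passes. At equal budgets, no shape therefore improves on the worst-case guarantee of a single chain by more than a factor $4+o(1)$. A loss of order $\log n$ persists when Sequoia's positional acceptance and power-law assumptions hold exactly.

If siblings may repeat a token, the optimal slowdown at equal budgets falls to $(1+o(1))\log_2\log_2 n$. Parallel chains with correlated contents attain this, and no branching shape has a better leading term. For distinct siblings we also give tight bounds for menus of precompiled shapes and for competitors of bounded depth.

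## 1 Introduction

Speculative decoding uses a cheap draft model to guess tokens, which a large target model then checks in one parallel pass [2]. Arranging the guesses in a tree lets a pass survive some wrong guesses [3]. Sequoia, by Chen et al. [1], makes two design decisions about this tree. It computes one shape offline and reuses it in every round, which suits precompiled GPU kernels. It also samples the children of each node without replacement, so no string is checked twice.

Other systems rebuild the tree from the draft probabilities in each round [4, 5, 6]. Existing scaling laws [1, 7, 8, 9] describe a fixed model pair as the budget grows. They do not say whether one shape can keep up with adaptive trees on every pair.

Classical results give two upper bounds. Heavy paths [10] let a single chain imitate any $n$-node tree in $1+\log_2 n$ passes. A universal tree [11, 12] does it in one pass, using $2^{(1/2+o(1))\log_2^2 n}$ nodes.

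We study the following question: *how many more target passes does the best fixed shape need than a decoder that may change its tree?* The answer depends on whether siblings must be distinct.

- In Section 3.1 we show that, with distinct siblings and $N\ge n$ nodes, the worst-case slowdown is $\Theta(1+\log^2 n/\log N)$. Constant slowdown requires $n^{\Omega(\log n)}$ nodes. The lower bound holds for every shape and every rule for filling it with distinct siblings.
- In Section 3.2 we show that repeated tokens reduce the slowdown at $N=n$ exponentially, to $(1+o(1))\log_2\log_2 n$, and that this is optimal. Constant slowdown then needs only $n^{1+\varepsilon}$ nodes.
- In Section 3.3 we examine two other remedies that keep siblings distinct. A menu of $n$-node shapes needs $2^{n^{\Omega(1)}}$ entries to reach constant slowdown. On the other hand, one $n$-node shape is within a constant factor of all adaptive trees of depth $O(\log n)$.

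The upper bounds are exact simulations of any top-down decoder and assume nothing about the models. The lower bounds use synthetic instances with a deterministic target, so a better verification rule cannot avoid them.

## 2 Background

Logarithms are base 2 and $[m]=\{1,\dots,m\}$. Throughout, $N\ge n$ and $n$ exceeds an absolute constant. Tree sizes include the root.

### 2.1 Tree verification

A *token tree* $S$ is a finite prefix-closed set of continuations of the current text. A *pass* returns the target's next-token distribution at every node of $S$.

A *top-down decoder* then visits the root. At a visited node $u$ it emits a token $x$. It next visits $ux$ if $ux\in S$, and otherwise starts a new round. Its tokens and trees may depend on the whole draft model, on private randomness, and on the target distributions at nodes visited so far. Decoding stops at an end token.

All our decoders are top-down and *lossless*, meaning that their output has the target's law. Sequoia is an example. A decoder is *$n$-adaptive* if each of its trees has at most $n$ nodes.

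### 2.2 Tree construction

A *shape* is an unlabeled rooted tree $T$. In each round, a *$T$-decoder* writes tokens on the non-root nodes of a subtree of $T$ containing the root. The remaining nodes are padding. Its token tree is the set of strings spelled from the root, so nodes that spell the same string are merged during verification.

The decoder has *distinct siblings* if siblings always receive different tokens. Sampling without replacement and top-$k$ drafting both have this property.

**Definition 2.1.** A shape $T$ has *slowdown at most $c$* if every $n$-adaptive decoder is matched by a $T$-decoder that, on every draft/target pair, uses at most $c$ times as many passes in expectation. The infimum of $c$ over shapes with at most $N$ nodes is $\rho_{\rm dist}(n,N)$ if distinct siblings are required, and $\rho_{\rm rep}(n,N)$ if they are not.

## 3 Fixed Shapes Against Adaptive Trees

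Every upper bound comes from a search game. A tree $S$ with at most $n$ nodes is known, and a node $z\in S$ is hidden. A cursor $u$ starts at the root. In one move, the player labels $T$ so that it spells a subtree $U$ of $S$ rooted at $u$. If $z\in U$, the game ends. Otherwise the cursor moves to the first node outside $U$ on the path to $z$.

**Proposition 3.1.** *If a strategy takes at most $c$ moves in expectation for every $(S,z)$, then $T$ has slowdown at most $c$.*

The proof is in Appendix C.1. We write $s(v)$ for the size of the subtree of $S$ rooted at $v$.

### 3.1 Distinct siblings

#### 3.1.1 Algorithm

At each internal node $u$ of $S$, choose a random *first* child so that every child $v$ satisfies

$$\Pr[v\text{ is not first}]\le \tfrac12\log\frac{s(u)}{s(v)}. \tag{1}$$

Rank the other children by decreasing subtree size. The *address* of a descendant of the cursor is the sequence of ranks leading to it. An address splits uniquely into *turns*, followed by a run of first children. A turn $(g,j)\in[n]^2$ consists of $g-1$ steps to first children and then one step to the child of rank $j+1$.

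Give this turn the cost $\log(2H_n^2\,gj)$, where $H_n$ is the $n$th harmonic number. For $N>2n$, let $T$ consist of all addresses whose turns cost at most $B=\log(N/2n)$ in total and whose final run has fewer than $n$ steps. In each move, copy into $T$ every descendant of the cursor whose address lies in $T$.

For small $N$, use instead one $n$-node chain that follows first children.

#### 3.1.2 Theoretical Results

**Theorem 3.2.** *A single chain gives $\rho_{\rm dist}(n,N)\le 1+\frac12\log n$. Moreover,*

$$\frac{\frac14\log^2 n-O(\log n\log\log n)}{\log(nN)}\;\le\;\rho_{\rm dist}(n,N)\;\le\;1+\frac{\frac14\log^2 n+O(\log n\log\log n)}{\log(N/2n)},$$

*where the right inequality assumes $N>2n$. Hence $\rho_{\rm dist}(n,N)=\Theta(1+\log^2 n/\log N)$. The lower bound needs only two tokens besides the end token.*

The proof is in Appendix C.3. When $\log N=\omega(\log n)$ and $\log N=o(\log^2 n)$, the slowdown is $(1+o(1))\log^2 n/(4\log N)$. When $N=n$, every shape has slowdown at least $(\frac18-o(1))\log n$.

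Sequoia's analysis makes two assumptions. Under *positional acceptance*, the $k$th child of an accepted node is accepted with a probability $p_k$ that depends only on $k$. Under the *power law*, the first $k$ children are all rejected with probability at most $k^{-\alpha}$, for some $\alpha>0$. These assumptions do not remove the gap.

**Proposition 3.3.** *Let $n^{-1/2}\le\delta\le\frac12$. There is a distribution over model pairs under which the child positions accepted by Sequoia's verifier are i.i.d. with law $(1-\delta/2,\ \delta/2,\ 0,\dots)$, and the following holds on arbitrarily long texts. Every fixed-shape decoder with at most $N$ nodes and distinct siblings uses at least*

$$\Omega\!\left(\frac{\log n\,\log(1/\delta)}{\log N}\right)-1$$

*times the expected number of passes of a certain $n$-adaptive decoder.*

The proof is in Appendix C.4. This acceptance vector obeys the power law for every $\alpha$. For $N=n$ and $\delta=n^{-1/2}$, the tree returned by Sequoia's dynamic program is therefore beaten by a factor $\Omega(\log n)$.

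### 3.2 Repeated tokens

#### 3.2.1 Algorithm

For a cursor $u$ and an integer $K\ge1$, let $U_K$ be the set of nodes $v$ in the subtree of $u$ with $s(v)\ge s(u)/K$. This is a subtree rooted at $u$. Its leaves have disjoint subtrees in $S$, so there are at most $K$ of them. After a move that spells $U_K$, either the game ends or the cursor's subtree shrinks by a factor greater than $K$.

With repeats allowed, $K$ chains of length $s(u)$ can spell $U_K$, using one chain per leaf. This works wherever $U_K$ happens to branch. As $s(u)$ falls, more chains fit in the budget, and the ratio $N/s(u)$ is roughly squared in each move. Our shape contains one group of chains for each step of this schedule.

#### 3.2.2 Theoretical Results

**Theorem 3.4.** *We have*

$$\log\frac{\log n}{\log\big((N/n)\log N\big)}-O(1)\;\le\;\rho_{\rm rep}(n,N)\;\le\;\log\frac{\log N}{\log(2N/n)}+8.$$

*The upper bound is attained by a deterministic strategy on a shape that branches only at its root. The lower bound holds for all shapes, given at least $\sqrt n$ tokens besides the end token.*

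The proof is in Appendix C.5. In particular, $\rho_{\rm rep}(n,n)=(1+o(1))\log\log n$. The two bounds differ by $O(1)$ whenever $N\ge n\log n$.

Chen et al. observe that independent sequences saturate as the budget grows. Theorem 3.4 shows that the topology is not responsible. When their contents are coordinated and common prefixes are merged, chains are asymptotically the best fixed shape in the worst case.

### 3.3 Menus and bounded depth

A system could precompile $M$ shapes and choose among them in each round. Definition 2.1 extends directly to such menus.

**Theorem 3.5.** *Let $\beta=\log N/\log n$ and $\mu=\log M/\log n$. With distinct siblings, the best menu of $M$ shapes, each with at most $N$ nodes, has slowdown*

$$\Theta\!\left(1+\frac{\log n}{\beta+\log(1+\mu)}\right).$$

Polynomially many shapes of polynomial size thus still have slowdown $\Theta(\log n)$. Limiting the competitor's depth has a stronger effect.

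**Theorem 3.6.** *Let $2\le D\le n$, and restrict the adaptive decoder to trees with at most $D$ nodes on each root-to-leaf path. With distinct siblings, the best shape with at most $N$ nodes has slowdown*

$$\Theta\!\left(1+\frac{\log n\,\log(2+D/\log n)}{\log N}\right).$$

The proofs are in Appendices C.6 and C.7. At equal budgets, constant slowdown is possible exactly when $D=O(\log n)$.

## 4 Conclusion

Against top-down decoders with the same budget, a fixed shape with distinct siblings loses a factor $\Theta(\log n)$ in the worst case. Fixing the shape alone loses only $(1+o(1))\log\log n$. Sampling without replacement avoids waste at a single node, but it also forces the token tree to branch only where the shape does. Repeated tokens lift that constraint.

## Appendix A: Limitations

**Scope of the theory.** The results are asymptotic and worst-case. The logarithmic gap uses instances with long predictable stretches, and Theorem 3.6 shows that depth is necessary for it. The simulations do not cover verifiers that read ahead before emitting a token, such as block verification. Our model also roots every pass at the end of the verified text.

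**Practice.** We report no experiments and claim no speedup at present-day budgets. We count only target passes, and our simulations still build the adaptive tree on the draft side. A system that supplies an arbitrary attention mask at run time counts as adaptive here.

## Appendix B: Related Work

Chen et al. [1] prove that their trees yield $\Omega(\log n/\log\log n)$ tokens per pass under the two assumptions in Section 3.1.2. Kobus and Gündüz [7] connect optimal trees to Tunstall codes and give a logarithmic upper bound. Pankratov and Alistarh [8] analyze adaptive trees when next-token distributions are i.i.d. across prefixes.

Pan [9] proves a cross-entropy rate for dependent text. Under further conditions, that paper also shows that sampled lists and trees of the drafter's likeliest prefixes share this first-order rate. These rates concern a fixed source, whereas our ratios are uniform over sources. Guan et al. [6] compare fixed and adaptive trees experimentally. We know of no earlier lower bound on the slowdown of all fixed shapes, or separation between distinct and repeated siblings.

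Several of our tools come from distance labeling.

- Our hard trees are randomized relatives of the subdivided trees in [13, 14].
- Encoding a path by its run lengths along heavy paths is standard there [14].
- Freedman et al. [15] obtain labels of length $(\frac14+o(1))\log^2 n$ by dividing bits between sibling subtrees. Rule (1) is a probabilistic counterpart of their division. The expression $\log n\log(D/\log n)$ also appears in their bounded-distance labels.

Our lower bounds must additionally handle a sequence of adaptive moves by a player who sees all of $S$ and can choose where each move stops. The cost threshold in Section 3.1.1 follows Tunstall coding. The squaring schedule in Section 3.2.1 follows Valiant's parallel maximum algorithm [16].

## Appendix C: Method Details and Proofs

### C.1 Proof of Proposition 3.1

Given an $n$-adaptive decoder $A$, the $T$-decoder runs $A$ internally. When $A$ selects a tree $S$, let $z$ be the last node that $A$ will visit in that round.

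The $T$-decoder plays the game with independent randomness, making one pass per move. It gives $A$ the target distribution at each node that $A$ visits, and emits what $A$ emits. If $A$ steps to a node of $S\setminus U$, that node is the new cursor.

The two decoders produce the same text. Once the models and the randomness of $A$ are fixed, so is the pair $(S,z)$ of every round. Each round therefore costs at most $c$ passes in expectation. ∎

### C.2 The hard instances

A *fork tree* $S$ has parameters $h$, $(\ell_i)_{i\le h}$ and $(k_i)_{i<h}$. It is made of paths called *segments*. The number of nodes in a level-$i$ segment is uniform on $[\ell_i]$, independently across segments. The root begins the only level-1 segment. For $i<h$, each level-$i$ segment ends in a *fork* with $k_i$ children, and each child begins a segment of level $i+1$.

The draft model is uniform over the children of each node of $S$, so the decoder knows $S$. To define the target, draw a uniformly random root-to-leaf path. The target follows this path deterministically. It outputs the end token at the leaf and at every string off the path. If $|S|\le n$, the adaptive decoder that speculates all of $S$ finishes in one pass.

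On the target's path, let $a_i$ and $f_i$ be the first and last nodes of the level-$i$ segment. Let $L_i$ be its number of nodes, and let $c_i$ be the child chosen at $f_i$. The $c_i$ are independent, uniform and independent of $S$. Given all the $c_i$, the $L_i$ are independent and uniform on $[\ell_i]$.

A lossless decoder must follow the target's path, visiting each node in exactly one pass. We condition on the decoder's private randomness throughout. Outputs off the path reveal nothing, which gives the following fact.

> **(F)** Given $S$, the shape, root and labels of every pass up to and including the one that visits $f_i$ are determined by $c_1,\dots,c_{i-1}$.

Now suppose that forks are binary, with tokens 0 and 1, and that siblings are distinct. At each internal node of a shape $T$, call one child with the largest subtree *heavy*.

The *signature* $\Lambda(t)$ of a node $t\in T$ is a set of depths. It contains the depth of $t$ and the depth of every ancestor at which the path to $t$ takes a non-heavy child. Each such step at least halves the subtree, so

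$$|\Lambda(t)|\le\lambda:=1+\lfloor\log N\rfloor .$$

A set $I$ of fork indices *fits* $T$ if $\{\operatorname{depth}(f_i):i\in I\}$ is a translate of a subset of some signature. Subsets of fitting sets also fit.

In the pass that visits $f_i$, exactly one node $t_i$ of the shape spells $f_i$. This is where distinctness is used. Define the *guess* at $f_i$ as the token on the heavy child of $t_i$, if that token exists and is 0 or 1. Otherwise let the guess be 0. Fork $i$ is *missed* if $c_i$ differs from the guess.

**Lemma C.1.**

*(a) Forks are missed independently, each with probability $\frac12$. The forks missed within one pass fit the shape of that pass.*

*(b) Suppose the $L_i$ are independent and $\max_x\Pr[L_i=x]\le1/\ell_i$. Then, for a fixed shape $T$ with at most $N$ nodes and a fixed nonempty $I$,*

$$\Pr[I\text{ fits }T]\le N\binom{\lambda}{|I|}\prod_{i\in I,\ i\ne\min I}\frac1{\ell_i}.$$

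*Proof.* (a) By (F), the guess at $f_i$ and all earlier misses are determined by $S$ and $c_1,\dots,c_{i-1}$. The choice $c_i$ is an independent fair bit. This proves the first claim.

Let $j$ be the last fork missed in a pass, and let $i<j$ be another fork missed in it. The path to $t_j$ passes through $t_i$ and continues to the child labeled $c_i$. That child is not heavy, since otherwise the guess would be $c_i$. So $\Lambda(t_j)$ contains the depths of all forks missed in the pass, measured from the root of the pass.

(b) Write $I=\{i_1<\dots<i_k\}$. There are at most $N\binom\lambda k$ ways to choose a node $t$ and depths $d_1<\dots<d_k$ in $\Lambda(t)$. For each choice, a fit requires

$$\operatorname{depth}(f_{i_r})-\operatorname{depth}(f_{i_{r-1}})=d_r-d_{r-1}\qquad(2\le r\le k).$$

Given all other lengths, these equations determine $L_{i_2},\dots,L_{i_k}$. A union bound finishes the proof. ∎

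**Lemma C.2.** *In the setting of Lemma C.1, suppose every $\ell_i$ equals $\ell$, where $2\le\ell\le N$. Among any $b$ given forks,*

$$\Pr[\text{some }k\text{ of them fit }T]\le 2^{b+1}N^2\ell^{1-k}. \tag{2}$$

*If $b\le\log N$, the expected number of passes of a $T$-decoder that visit at least one of these forks is at least $b\log\ell/(28\log N)$.*

*Proof.* Inequality (2) follows from Lemma C.1(b), using $\binom bk\le2^b$ and $\binom\lambda k\le2N$.

For the second claim, take $k-1=\lceil(3\log N+3)/\log\ell\rceil$, which is at most $7\log N/\log\ell$. The event in (2) then has probability at most $\frac14$. The expected number of misses is $b/2$, and this event contributes at most $b/4$ to it. Outside the event, each pass contains at most $k-1$ of the misses. The expected number of passes is therefore at least $b/(4(k-1))$. ∎

### C.3 Proof of Theorem 3.2

**Lower bound.** We may assume $\log N\le\log^2 n$, since otherwise the bound is below 1. Take binary forks, with

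$$h=\lfloor\log(n/\log n)\rfloor,\qquad \ell_i=2^{h-i}.$$

Then $|S|\le h2^{h-1}\le n$ and $\ell_1\le n/(2h)$. Put $\gamma=\log(h\lambda)=O(\log\log n)$. For $I\subseteq[h-1]$, define the weight $w(I)=\sum_{i\in I}(h-i-\gamma)$. By Lemma C.1(b),

$$\Pr[I\text{ fits }T]\le N\ell_1\lambda^{|I|}\prod_{i\in I}\ell_i^{-1}=N\ell_1\,h^{-|I|}\,2^{-w(I)}.$$

Let $\mathcal B$ be the event that some set of weight greater than $\log(nN)$ fits $T$. Then

$$\Pr[\mathcal B]\le\frac1{2h}\sum_{I\subseteq[h-1]}h^{-|I|}\le\frac e{2h}.$$

Let $W$ be the set of missed forks and $Y$ the number of passes. By Lemma C.1(a), the passes partition $W$ into at most $Y$ fitting sets. Outside $\mathcal B$, this gives $w(W)\le Y\log(nN)$. We always have $w(W)\le h^2/2$, and each fork lies in $W$ with probability $\frac12$. Therefore

$$\mathbb E[Y]\log(nN)\;\ge\;\mathbb E[w(W)]-\frac{h^2}2\Pr[\mathcal B]\;\ge\;\frac{h(h-1)}4-\frac{\gamma h}2-\frac{eh}4 .$$

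The right side is $\frac14\log^2 n-O(\log n\log\log n)$. The adaptive decoder always uses one pass, so the lower bound follows.

**Upper bound.** We first check that rule (1) is feasible. It asks that child $v$ be first with probability at least $1+\frac12\log(s(v)/s(u))$. Suppose $m\ge1$ of these requirements are positive. The ratios $s(v)/s(u)$ sum to at most 1. By concavity, the positive requirements sum to at most $m(1-\frac12\log m)$, which is at most 1 for every integer $m\ge1$.

Fix $z$, and write $y_v=\log s(v)$. Summing (1) along the path to $z$ shows that the expected number of turns is at most $\frac12\log n$. The single chain needs one move per turn and one final move, which proves the first claim.

Now consider the shape of Section 3.1.1. Its address set is prefix-closed. The sum of $2^{-\text{cost}}$ over all turns is $\frac12$, so the sum over all finite sequences of turns is 2. Hence at most $2^{B+1}$ sequences cost at most $B$, and $|T|\le n2^{B+1}=N$.

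A run in $S$ has fewer than $n$ steps. Every move except the last therefore ends by completing a turn, and the turns completed in that move cost more than $B$. So the number of moves is at most $1+C/B$, where $C$ is the total cost of the turns from the root to $z$.

It remains to bound $\mathbb E[C]$, which has three parts.

- The terms $\log(2H_n^2)$ contribute $O(\log n\log\log n)$ in expectation.
- A child of $u$ with rank $j+1$ has size at most $s(u)/j$. The terms $\log j$ thus sum to at most $\log n$.
- The first turn has $g\le n$. Each later turn has $g\le s(v)$, where $v$ is the endpoint of the preceding turn.

By (1) and the last point, summing over the edges $(u,v)$ of the path to $z$,

$$\mathbb E\sum\log g\;\le\;\log n+\sum_{(u,v)}\tfrac12(y_u-y_v)\,y_v\;\le\;\log n+\tfrac14\sum_{(u,v)}(y_u^2-y_v^2)\;\le\;\log n+\tfrac14\log^2 n.$$

This proves the right inequality. For the $\Theta$ statement, use the chain when $N\le n^3$ and the larger shape otherwise. ∎

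### C.4 Proof of Proposition 3.3

Use an infinite binary fork tree with geometric segment lengths of mean $1/\delta$. Equivalently, each node is a fork independently with probability $\delta$.

At a non-fork, the two models agree and Sequoia accepts the first child. At a fork, its first two children are the two fork tokens in random order, and it accepts the target's token. The accepted positions are thus i.i.d. with the stated law.

Let $b=\lfloor\frac14\log n\rfloor$. For any $q$, consider the text through the first $q$ windows of $b$ forks each.

From the start of a window, the next $b$ levels form a tree $S'$ of expected size less than $2^b/\delta\le n^{3/4}$. The adaptive decoder speculates, in breadth-first order, up to $n$ nodes of the subtree of $S'$ at its current position. Successive passes use disjoint nodes of $S'$, and all but the last use $n$ nodes. The expected number of passes is at most $1+n^{-1/4}\le2$ per window.

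For a fixed shape, Lemma C.2 applies to each window with $\ell=1/\delta$. At most one pass crosses each boundary between windows. The expected total number of passes is therefore at least

$$q\left(\frac{b\log(1/\delta)}{28\log N}-1\right).$$

Comparing with $2q$ proves the claim. ∎

### C.5 Proof of Theorem 3.4

**Upper bound.** Let $e_0=\max\{4,\lfloor\log(N/n)\rfloor\}$. For $j\ge0$, define

$$e_j=j+3+2^j(e_0-3),\qquad K_j=2^{e_j-j-2}.$$

Then $e_{j+1}=e_j+\log K_j$. For each $j$, attach to the root $K_j$ chains of $\lfloor N/2^{e_j}\rfloor$ nodes each. Group $j$ has at most $N2^{-j-2}$ nodes, and only finitely many groups are nonempty. Together they have fewer than $N/2$ nodes. Attach one extra chain of $\lfloor N/2\rfloor$ nodes. The shape has at most $N$ nodes, including the root.

We first arrange that $s(u)\le N/2^{e_0}$. This holds initially unless $N<16n$, in which case $e_0=4$. In that case, make four moves in which the extra chain follows largest children. A move that does not end the game either exits to a child other than the chosen largest one, or passes more than $N/2$ nodes. Either way it at least halves $s(u)$.

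Next, whenever $s(u)\le N/2^{e_j}$, group $j$ can spell $U_{K_j}$. After that move, the game has ended or $s(u)<N/2^{e_{j+1}}$.

We have $e_0-3\ge\frac16\log(2N/n)$. So $e_J>\log N$ for

$$J=\left\lceil\log\frac{6\log N}{\log(2N/n)}\right\rceil.$$

Since $s(u)\ge1$, the game ends within $4+J$ moves. This is at most the stated bound.

**Lower bound.** Let $R=\lceil2(N/n)\log^2N\rceil$. Then $\log R\le4\log((N/n)\log N)$, so the claim is trivial if $R>n$. Otherwise take a fork tree with

$$h=1+\left\lfloor\log\frac{\log n}{\log R}\right\rfloor,\qquad k_i=R^{2^{i-1}},\qquad \ell_i=\left\lfloor\frac n{hm_i}\right\rfloor,$$

where $m_i=k_1\cdots k_{i-1}=R^{2^{i-1}-1}$ is the number of level-$i$ segments. It suffices to show that $h-O(1)$ passes are needed in expectation.

We have $h\le1+\log\log n\le R$ and $Rm_h\le n$. So every $\ell_i$ is at least 1, $|S|\le n$, and each fork has at most $\sqrt n$ children. Also $k_i\ell_i\ge Rn/(2h)$, which gives

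$$\frac N{k_i\ell_i}\le\frac h{\log^2N}. \tag{3}$$

Fix $2\le i\le h-1$. Let $E_i$ be the event that one pass visits both $a_i$ and $a_{i+1}$. Let $\nu(d)$ be the number of nodes of $T$ at depth $d$, and put $\varphi(d)=\min\{1,\nu(d)/k_i\}$.

Let $o$ be the depth of $a_i$ in the pass that visits it. This pass spells at most $\nu(o+L_i)$ children of $f_i$. By (F),

$$\Pr[E_i\mid S,c_1,\dots,c_{i-1}]\le\varphi(o+L_i).$$

Either $o=0$ or $o=o^*$, where $o^*\in[N]$ is one more than the depth of $f_{i-1}$ in the pass that visits $f_{i-1}$. The decoder may choose $o^*$ with full knowledge of $S$. By (F), however, $o^*$ does not depend on $c_{i-1}$.

Condition on $c_1,\dots,c_{i-2}$. Let $L^{(1)},\dots,L^{(k_{i-1})}$ be the lengths of the segments directly below $f_{i-1}$. They are independent and uniform on $[\ell_i]$. Averaging over $c_{i-1}$ gives

$$\Pr[E_i]\le\mathbb E\,\varphi(L_i)+\mathbb E\max_{d\in[N]}\frac1{k_{i-1}}\sum_{c=1}^{k_{i-1}}\varphi\big(d+L^{(c)}\big).$$

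Since $\sum_d\nu(d)\le N$, we have $\mathbb E\,\varphi(d+L^{(c)})\le N/(k_i\ell_i)$ for every fixed $d\ge0$.

We now use a standard consequence of Hoeffding's lemma. Suppose each of $N$ random variables is an average of $k$ independent $[0,1]$-valued variables. Then their expected maximum exceeds their largest mean by at most $\sqrt{\ln N/(2k)}$. With (3) and $k_{i-1}\ge R\ge2\log^2N$, this yields

$$\Pr[E_i]\le\frac{2h}{\log^2N}+\frac1{2\sqrt{\log N}}.$$

These probabilities sum to $O(1)$, because $h\le1+\log\log N$.

If $E_i$ fails, some pass starts strictly after $a_i$ and no later than $a_{i+1}$. These stretches of the path are disjoint for different $i$. The expected number of passes is thus at least $h-O(1)$. ∎

### C.6 Proof of Theorem 3.5

**Upper bound.** Theorem 3.2 gives slowdown $O(1+\log n/\beta)$ with one shape.

If $\mu\ge4$, put $K=\lfloor\mu/2\rfloor$ and consider the menu of all shapes with at most $n$ nodes and at most $K$ leaves. Each is built from the root by attaching $K$ possibly empty paths. Each path has at most $n$ attachment points and $n$ possible lengths, so there are at most $n^{2K}\le M$ shapes. This menu can always spell $U_K$ with distinct siblings, so it needs at most $1+\log n/\log K$ moves.

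The better of the two strategies gives the claimed bound.

**Lower bound.** Take binary forks, $h=\lfloor\frac12\log n\rfloor$ and $\ell_i=\lfloor\sqrt n\rfloor$, so that $|S|\le n$. Set

$$k=\lceil30\beta\rceil,\qquad b=4k,\qquad m=\lceil\log(1+\mu)\rceil+3.$$

For large $n$, the right side of (2) is at most $n^{2\beta-(k-1)/6}\le1/n$.

Consider a window of $m+b$ consecutive forks, and condition on the target's choices before it. Let $T$ be a shape in the menu, and let $\sigma\in\{0,1\}^m$ be an outcome of the first $m$ choices in the window. Define $Z_{T,\sigma}$ as the probability, given $S$ and $\sigma$, that some $k$ of the last $b$ forks fit $T$.

For fixed $T$, the variables $Z_{T,\sigma}$ depend on disjoint sets of segments, so they are independent. Each lies in $[0,1]$ and has mean at most $1/n$. By convexity, $\mathbb E\,n^{Z_{T,\sigma}}\le2$. Jensen's inequality gives

$$n^{\mathbb E\max_T\sum_\sigma Z_{T,\sigma}}\le\sum_T\prod_\sigma\mathbb E\,n^{Z_{T,\sigma}}\le M\,2^{2^m}.$$

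Taking logarithms,

$$\mathbb E\max_T\,2^{-m}\sum_\sigma Z_{T,\sigma}\le\frac\mu{2^m}+\frac1{\log n}\le\frac14 .$$

By (F), the pass that visits the window's first fork selects its shape without knowing any choice in the window. So, with probability at least $\frac34$, no $k$ of the last $b$ forks fit that shape.

The number of misses among those $b$ forks is binomial with mean $2k$ and variance $k$. By Chebyshev's inequality, it is at least $k$ with probability at least $\frac34$.

When both events occur, Lemma C.1(a) shows that this pass cannot visit the whole window. A new pass therefore starts inside the window with probability at least $\frac12$. There are $\lfloor(h-1)/(m+b)\rfloor$ disjoint windows, and at least one pass is always needed. This proves the lower bound. ∎

### C.7 Proof of Theorem 3.6

**Lower bound.** Take binary forks, $h=\lfloor\frac12\log n\rfloor$ and $\ell_i=\ell=\lfloor\min\{D/h,\sqrt n\}\rfloor$. If $\ell<2$, then $D=O(\log n)$ and the trivial bound of 1 suffices.

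Otherwise $S$ satisfies both the size limit and the depth limit, and $\log\ell=\Omega(\log(2+D/\log n))$. Apply Lemma C.2 with $b=h-1$.

**Upper bound.** If $D>\sqrt n$, use Theorem 3.2. Otherwise modify the construction of Section 3.1.1 in three ways:

- Rank all children by decreasing subtree size.
- Give the turn $(g,j)$ the cost $2\log(gj)+3$.
- Allow final runs of fewer than $D$ steps, and set $B=\log(N/2D)\ge\frac12\log N-1$.

The sum of $2^{-\text{cost}}$ over all turns is at most $(\pi^2/6)^2/8<\frac12$. As in Appendix C.3, the shape has at most $D2^{B+1}=N$ nodes, and a path of total cost $C$ takes at most $1+C/B$ moves.

Each turn now at least halves the subtree, so a path has $k\le\log n$ turns. As before, $\sum\log j\le\log n$. Also $\sum g\le D$. For $k\ge1$, concavity of the logarithm and monotonicity of $x\mapsto x\log(1+D/x)$ give

$$\sum\log g\le k\log(D/k)\le\log n\,\log(1+D/\log n).$$

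Hence $C=O(\log n\,\log(2+D/\log n))$, which completes the proof. ∎
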